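# Decision-Guided Exploration Is Nearly Minimax Optimal for Linear Semi-Bandits with Posted Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for contextual semi-bandits are usually tight only for the worst feasible set and the worst features. We determine the minimax regret for a given feasible set and a given feature sequence, up to logarithmic factors and an additive constant.

In our model, an arm's cost is a posted term seen before acting, plus an unknown linear term, plus independent sub-Gaussian noise. The parameter and the time-varying posted costs are arbitrary but fixed before play. The learner starts from a Gaussian pilot estimate that is at least as precise as one round of feedback. The feasible set contains the empty action or, if each arm has its own linear head, two disjoint actions.

Under these conditions, the minimax regret is given by a sequential Gaussian width. Our algorithm, LAYEREDSPO, attains it with polylogarithmically many solver calls per round. The lower bound keeps the feasible set fixed and builds the posted costs from independent simulations of the learner.

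We also give a closed form for norm-bounded, $d$-dimensional per-arm heads with worst-case arm-specific features. It requires neither a pilot nor posted costs. For every feasible set with $n$ arms and at least two actions, and for $T\ge n^3d^2$, the minimax regret is $\widetilde\Theta(\sqrt{dT\Gamma})$. Here $\Gamma$ is the largest sum of squared sizes of disjoint shattered sets of arms.

## 1 Introduction

A freight planner books a route every morning. Tolls and tariffs are posted in advance. The cost of delay on each leg must be predicted from features such as weather and load, and only the legs actually driven report their delay. Some uncertainty about these delays could change the route, and some could not. The planner wants to know how much learning must cost on this network with these features, and how to pay no more than that.

Dhakal et al. [4] study this kind of online predict-then-optimize problem. For $n$ arms, actions of size at most $k$ and fixed $d$-dimensional features, their UCB rule has regret $\widetilde O(d\sqrt{knT})$. They prove a lower bound $\Omega(\sqrt{dknT})$ on one partition family. They leave open how the geometry of the optimization problem should guide exploration. They also show that cardinality constraints and grid paths admit different exchanges, but do not compare the regret of the two families.

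Answering these questions requires an algorithm that adapts to the feasible set through its solver, and a lower bound on that same feasible set. The lower bound is harder. A learner can secretly study a small part of the problem and obtain nearly optimal decisions from that part alone. We call this *private concentration*. We show that changing posted costs defeat it, even when they are fixed before play.

Our contributions, all for oblivious instances with independent noise, are:

1. We define the *exploration width* $V(\mathcal W,X)$ of a feasible set $\mathcal W$ and a feature sequence $X$. Given a pilot estimate or a unit bound on the parameter norm, LAYEREDSPO has regret $\widetilde O(V+1)$ (Theorem 1).
2. Under the conditions in the abstract, every learner has regret $\widetilde\Omega(V)-O(1)$ for some parameter and posted costs (Theorem 2). This is the main result.
3. For bounded per-arm heads and long horizons, we evaluate the worst case over arm-specific features on every feasible set (Theorem 3).
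4. With posted costs, a pilot and shared spherical contexts, exact-cardinality selection and grid paths have the same minimax rate (Corollary 1).

## 2 Related Work and Positioning

Guarantees for stochastic semi-bandits differ in whether they use features and in whether they adapt to the feasible set.

**Table 1:** Positioning of the regret guarantees.

| | Worst case over feasible sets | Given feasible set |
|---|---|---|
| Without features | [11] | Upper bounds [20] |
| With features | [4, 14, 18] | **This work** (upper and lower bounds) |

**Worst case over feasible sets.** Kveton et al. [11] give nearly tight rates in $n$ and $k$. Takemura et al. [18] treat linear features, and Qin and Zhang [14] treat general function classes. Thompson sampling has Bayesian guarantees [16, 21], gap-dependent guarantees [22], and worst-case guarantees with sleeping arms [8]. The matching lower bounds in this literature use specially chosen feasible sets.

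**Given feasible set, without features.** The closest work is Wagenmaker et al. [20], building on [10]. They bound regret by a Gaussian width under an optimal design and use only a linear optimization oracle. We borrow their way of measuring estimation error relative to an action's gap. We know of no published matching lower bound for each fixed feasible set.

**Given feasible set, with features (our setting).** Our width is in the spirit of the sequential complexities of full-information online learning [15]. The decision-estimation coefficient [6] applies to much broader problems, but its general upper and lower bounds differ by an estimation-complexity factor.

Our algorithm combines posterior sampling with the independent layers of Auer [2] and Chu et al. [3]. Like theirs, it needs an oblivious instance. Jin [9] shows that adaptively chosen features can make linear bandits polynomially harder.

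The lower bound uses two classical devices: Lindeberg's replacement argument and the convex comparison of a martingale with a Gaussian [7]. The new step is to apply them to independent copies of the learner's posterior mean.

## 3 Problem Setup and Private Concentration

**Contextual optimization.** Let $\mathcal W\subseteq\{0,1\}^n$ have at least two actions, with every arm used by some action. The solver returns $w^\star(c)\in\arg\min_{w\in\mathcal W}c^\top w$ under a fixed tie rule. Write
$$\mathrm{gap}_c(w)=c^\top\big(w-w^\star(c)\big).$$
The SPO loss [5] of a prediction $f$ against a cost $c$ is $\mathrm{gap}_c(w^\star(f))$.

**Semi-bandit protocol.** In round $t\le T$, the learner sees a feature matrix $X_t\in\mathbb R^{n\times D}$, with rows $x_{t,i}$, and posted costs $o_t\in\mathbb R^n$. The costs are
$$c_t=\mu_t+\epsilon_t,\qquad \mu_t=o_t+X_t\theta ,$$
where $\theta\in\mathbb R^D$ is unknown. The learner plays $w_t\in\mathcal W$ and sees $c_{t,i}$ whenever $w_{t,i}=1$. Its pseudo-regret is $\mathcal R=\sum_t\mathrm{gap}_{\mu_t}(w_t)$. An action $w$ supplies the information matrix
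$$M_t(w)=\sum_i w_i\,x_{t,i}x_{t,i}^\top .$$

With *per-arm heads*, $\theta=(\theta_1,\dots,\theta_n)$ has blocks of dimension $d$, and $x_{t,i}$ is supported on block $i$. This is the disjoint linear model of [13]. The fixed-feature model of [4] is the case where all arms share one context and $o_t=0$. Posted costs can be viewed as $n$ further context coordinates with known weights.

**Assumption 1 (Oblivious instance).** The quantities $\theta$, $X=(X_t)$ and $(o_t)$ are fixed before play. The noise variables $\epsilon_{t,i}$ are independent, centered and 1-sub-Gaussian.

**Assumption 2 (Pilot).** Before round 1, the learner receives $\theta^\circ\sim\mathcal N(\theta,I)$, independent of the noise.

The pilot represents historical data and takes the place of a norm bound. Let $\mathcal R^*(\mathcal W,X)$ be the infimum over learners of the supremum of $\mathbb E\mathcal R$ over all $\theta$, all posted costs and all admissible noise laws. These learners may know $X$ in advance.

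**Assumption 3 (Used only for Theorem 2).** We have $M_t(w)\preceq I$ for all $t$ and all $w\in\mathcal W$. In addition, either $0\in\mathcal W$, or the model has per-arm heads and $\mathcal W$ contains two disjoint actions.

For per-arm heads, the first condition is $\|x_{t,i}\|\le1$. The second holds for knapsacks, grid paths and exact cardinality $k\le n/2$.

**Private concentration.** Consider many parallel corridors, each with many short detours, and independent random edge costs. The corridors have nearly the same optimal cost. A learner can pick one at random, learn its detours and ignore the others. An adversary that watched could make this corridor expensive, but an oblivious adversary does not know which one was chosen. In a general feasible set, the learner may also select its subproblem adaptively. A lower bound must cover all such strategies.

## 4 LayeredSPO: Exploration Guided by Decision Loss

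LAYEREDSPO keeps logarithmically many regression layers, each with its own data. In each round it moves from coarse to fine layers, halving a tolerance at each step. Appendix A gives the full algorithm.

**Completions.** Layer $\ell$ takes the prediction $f$ of layer $\ell-1$. It perturbs $f$ with Gaussian noise shaped by its own covariance. Following [4], we call the resulting cost vectors completions.

**Exploration.** The layer computes the SPO loss of $f$ against each completion. If this loss rarely exceeds the tolerance, the layer's uncertainty matters little for the decision, and its own prediction passes to the next layer. Otherwise, the learner plays the solver's answer to a fresh completion.

**Updates.** Only the layer that chose the action receives the feedback. A layer's observations therefore never influence which data that layer collects.

## 5 Regret and the Exploration Width

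Let $b\ge1$ be a known bound on the row norms $\|x_{t,i}\|$, and put $\Lambda=\log(enDTb)$. The letters $c$ and $C$ without subscripts denote positive absolute constants in bounds. All proofs are in Appendix B.

**Setup.** An *exploration process* consists of a filtration $(\mathcal F_t)$ and adapted pairs $(g_t,w_t)$, where $g_t\sim\mathcal N(0,I_D)$ is independent of $\mathcal F_{t-1}$. Each round is active or inactive, as determined by $\mathcal F_{t-1}$. In an active round, $w_t\in\mathcal W$ may depend on $g_t$. In an inactive round, $w_t=0$. The *exploration width* is the supremum over such processes,
$$V(\mathcal W,X)=\sup\ \mathbb E\sum_{t=1}^T w_t^\top X_tA_t^{-1/2}g_t,\qquad A_t=I+\sum_{s<t}M_s(w_s).$$
The process gains by aligning actions with Gaussian noise, and each action reduces the noise in the directions it observes. The definition involves no unknown parameter.

**Theorem 1 (Upper bound).** *Under Assumptions 1 and 2, for every $\mathcal W$ and $X$, LAYEREDSPO makes $O(\Lambda^2)$ solver calls per round and satisfies*
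$$\mathbb E\mathcal R\le C\Lambda^2\,V(\mathcal W,X)+C .$$
*The same holds without a pilot if $\|\theta\|\le1$.*

**Defeating private concentration.** The adversary can compute the learner's *expected* observations. It discloses more information than this and cancels the resulting public estimate through the posted costs. It also charges each arm a shadow price for the future width that observing it would remove.

What remains is the learner's private posterior mean. Suppose that this mean were almost as useful as the truth under every posted cost. We could then replace independent copies of the truth by independent copies of the mean, one at a time, and lose little value. However, a sum of logarithmically many private means is essentially dominated by a Gaussian of half the original variance. One of the replacements must therefore lose value, and the other summands at that step form a hard posted cost.

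**Theorem 2 (Lower bound on a fixed feasible set).** *Under Assumptions 1–3, with $b=1$,*
$$\frac{c\,V(\mathcal W,X)}{\Lambda^3}-C\ \le\ \mathcal R^*(\mathcal W,X)\ \le\ C\Lambda^2\,V(\mathcal W,X)+C .$$
*The lower bound holds with standard Gaussian noise.*

**From width to exchanges.** A set $S$ of arms is *shattered* if every subset of $S$ equals $S\cap\mathrm{supp}(w)$ for some $w\in\mathcal W$. Define
$$\Gamma(\mathcal W)=\max\Big\{\sum_j|S_j|^2:\ S_1,S_2,\dots\text{ disjoint and shattered}\Big\}.$$
Then $1\le\Gamma\le n\min\{k,\log_2|\mathcal W|\}$, where $k$ is the largest action size.

**Theorem 3 (Closed form for per-arm heads).** *Suppose that Assumption 1 holds, the model has per-arm heads with $\|x_{t,i}\|\le1$ and $\|\theta_i\|\le1$, and there is no pilot. For every $\mathcal W$:*

*(a) LAYEREDSPO, run with features scaled by $\sqrt n$, has expected regret $\widetilde O(\sqrt{dT\Gamma}+n^{3/2}d)$.*

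*(b) If $T\ge d^2\Gamma$, every learner has expected regret at least $\sqrt{dT\Gamma}/12$ on some instance with arm-specific features and $o_t=0$. This holds even under full feedback.*

*In particular, the minimax regret over features and parameters is $\widetilde\Theta(\sqrt{dT\Gamma})$ for $T\ge n^3d^2$.*

## 6 Benchmarks and Results

We evaluate the bounds analytically.

**Table 2:** Leading regret terms for per-arm heads, omitting logarithms.

| Feasible set | $\Gamma$ | UCB bound of [4] | Theorem 3 |
|---|---|---|---|
| Exactly $k\le n/2$ arms | $\Theta(kn)$ | $d\sqrt{knT}$ | $\sqrt{dknT}$ |
| Monotone paths in an $N\times N$ grid | $\Theta(N^3)$ | $d\sqrt{N^3T}$ | $\sqrt{dN^3T}$ |
| $n/k$ disjoint routes of length $k$ | $n$ | $d\sqrt{knT}$ | $\sqrt{dnT}$ |

The bound of [4] also permits adaptive contexts, whereas ours does not. The last row shows that long actions need not be costly to learn. What matters is how many choices can be made independently.

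Theorem 2 also applies to a shared context, as used in the benchmarks of [4].

**Corollary 1 (Cardinality versus shortest path).** *Let $\mathcal W$ be either of the first two families in Table 2, with $N\ge3$ for the grid. Use per-arm heads with a shared context drawn i.i.d. uniformly from the unit sphere of $\mathbb R^d$. Under Assumptions 1 and 2, for $T\ge nd$,*
$$c\Lambda^{-3}\sqrt{dknT}-C\ \le\ \mathbb E_X\,\mathcal R^*(\mathcal W,X)\ \le\ C\Lambda^{7/2}\sqrt{dknT}.$$

The two families have different exchange structures, but with posted costs they have the same minimax rate.

## 7 Conclusion

Under Assumptions 1–3, one Gaussian width determines the cost of exploration for a given feasible set and feature sequence, up to logarithms and an additive constant. Testing the SPO loss against sampled completions attains this cost.

**Limitations.** (i) Theorem 2 lets posted costs vary over time and places no bound on them. It makes no claim when they are constant. (ii) Theorem 3(b) needs no posted costs, but it uses arm-specific features. (iii) The features are fixed and the linear model is correct, so we do not analyze representation learning. (iv) We have not optimized the logarithmic factors or run experiments.

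**Future work.** It remains open to remove the condition on $\mathcal W$ in Assumption 3, and to characterize the regret for shared low-dimensional contexts without posted costs.

## A LayeredSPO algorithm

Set $L=\lceil C_0\Lambda\rceil$, $\beta=C_1\Lambda$ and $\tau_\ell=2^{L-\ell}/T$. Here $C_0$ is a large absolute constant, and $C_1$ is large in terms of $C_0$.

**Initialization.** Draw independent $z_0,\dots,z_L\sim\mathcal N(0,(L+1)I)$ with average $\bar z$, and put $\theta^\ell=\theta^\circ+z_\ell-\bar z$. These vectors are independent with law $\mathcal N(\theta,(L+1)I)$. Without a pilot, put $\theta^\ell=0$. For $\ell=0,\dots,L$, set $A^\ell=I$ and $v^\ell=\theta^\ell$.

**Round $t$.** Compute $\hat c^\ell=o_t+X_t(A^\ell)^{-1}v^\ell$ for each layer. For $\ell=1,\dots,L$:

1. Put $f=\hat c^{\ell-1}$. Draw $L$ independent completions $\bar c=f-\beta X_t(A^\ell)^{-1/2}g$, with $g\sim\mathcal N(0,I)$.
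2. If fewer than a tenth of them have $\mathrm{gap}_{\bar c}(w^\star(f))>\tau_{\ell-1}$, continue to the next layer.
3. Otherwise, *stop at layer $\ell$*. Draw a fresh completion $\bar c$ and play $w_t=w^\star(\bar c)$. Add $M_t(w_t)$ to $A^\ell$ and $\sum_iw_{t,i}(c_{t,i}-o_{t,i})x_{t,i}$ to $v^\ell$. End the round.

If no layer stops, play $w^\star(\hat c^L)$ and make no update.

## B Proofs

### B.1 Notation and standard facts

Write $Y\le_{\rm cx}Z$ if $\mathbb E\phi(Y)\le\mathbb E\phi(Z)$ for every convex $\phi$. This order is preserved by linear maps and by concatenating independent vectors. Centered Gaussians are ordered by their covariances. We use the following facts.

- **(F1)** [12, §3.1] If $z$ is a centered Gaussian vector and a seminorm satisfies $\Pr(\|z\|\le1)\ge\frac12$, then $(\mathbb E\|z\|^p)^{1/p}\le C\sqrt p$ for all $p\ge1$.
- **(F2)** [19, Cor. 3.3] For a fixed symmetric $H$ and a random symmetric $Y$, we have $\mathbb E\operatorname{tr}e^{H+Y}\le\operatorname{tr}e^{H+\log\mathbb Ee^Y}$.
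- **(F3)** [19, Thm. 1.1] Let $0\preceq R_l\preceq I_D$ be independent, with $\sum_l\mathbb ER_l\preceq aI$. For $x\ge a$, we have $\Pr(\lambda_{\max}(\sum_lR_l)\ge x)\le D(ea/x)^x$.
- **(F4)** [17] A family of subsets of an $n$-set that shatters no set larger than $r$ has at most $(n+1)^r$ members.
- **(F5)** [1, Lemma 11] If $x_1,\dots,x_T\in\mathbb R^d$ have norm at most $b$ and $A_t=I+\sum_{s<t}x_sx_s^\top$, then $\sum_t\min\{1,x_t^\top A_t^{-1}x_t\}\le2d\log(1+Tb^2/d)$.

**Lemma 1 (Noise comparison).** *A centered 1-sub-Gaussian variable $\epsilon$ satisfies $\epsilon\le_{\rm cx}5g$, where $g\sim\mathcal N(0,1)$.*

*Proof.* Let $\varphi$ be the standard normal density. For $a\ge0$,
$$\mathbb E(\epsilon-a)_+\le\int_a^\infty e^{-x^2/2}dx\le\pi\varphi(a)\le4\,\mathbb E[g\mathbf 1\{g>a\}]\le\mathbb E(5g-a)_+ .$$
Both variables are centered, so the same bound for $-\epsilon$ covers $a<0$. These inequalities characterize the convex order. □

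### B.2 Regret of LayeredSPO

Draw an independent copy of the noise array for each layer, and let a round use the copy of the layer at which it stops. This does not change the law of the actions. Let $\mathcal G_\ell$ be generated by all standard Gaussian vectors used for completions, together with the pilots and noise copies of the layers below $\ell$. Put $e_t^\ell=\hat c_t^\ell-\mu_t$.

**Lemma 2 (Independent layers).** *The matrix $A=A^\ell_t$ is $\mathcal G_\ell$-measurable. For $\ell\ge1$, so are $\hat c_t^{\ell-1}$ and the event that round $t$ reaches layer $\ell$. Given $\mathcal G_\ell$,*
$$e_t^\ell=X_tA^{-1/2}a+e',\qquad e'\le_{\rm cx}\sqrt{L+25}\;X_tA^{-1/2}g,$$
*where $a$ is a fixed vector with $\|a\|\le1$.*

*Proof.* Whether a round stops at a layer $j\le\ell$, and what it then plays, depend only on the Gaussian draws, on $A^1,\dots,A^j$, and on the predictions of the layers below $j$. Measurability follows by induction on $t$.

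The parameter error of layer $\ell$ is
$$A^{-1}\Big(\theta^\ell-\theta+\sum_{s,i}w_{s,i}\epsilon_{s,i}x_{s,i}\Big),$$
where $s$ ranges over the earlier rounds that stopped at $\ell$. The layer's pilot and noise copy are independent of $\mathcal G_\ell$. With a pilot, Lemma 1 shows that this error is dominated by a centered Gaussian with covariance
$$A^{-1}\big((L+1)I+25(A-I)\big)A^{-1}\preceq(L+25)A^{-1},$$
and we take $a=0$. Without a pilot, take $a=-A^{-1/2}\theta$ and bound the noise term in the same way. □

Call a prediction $f$ *$\tau$-accurate* for $\mu$ if, on all of $\mathcal W$,
$$\mathrm{gap}_\mu\le2\,\mathrm{gap}_f+\tau\quad\text{and}\quad\mathrm{gap}_f\le2\,\mathrm{gap}_\mu+\tau .$$
Define the seminorm
$$\|z\|_{f,\tau}=\max_{w\in\mathcal W}\frac{|z^\top(w-w^\star(f))|}{\tau+\mathrm{gap}_f(w)} .$$

**Lemma 3 (Halving the tolerance).** *If $f$ is $\tau$-accurate for $\mu$ and $\|e\|_{f,\tau}\le\frac1{16}$, then $f'=\mu+e$ is $\frac\tau2$-accurate for $\mu$.*

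*Proof.* For all $w,w'\in\mathcal W$, the hypotheses give
$$|e^\top(w-w')|\le\tfrac18\big(2\tau+\mathrm{gap}_\mu(w)+\mathrm{gap}_\mu(w')\big).$$
Taking $w'=w^\star(\mu)$ yields $\frac78\mathrm{gap}_\mu(w)\le\mathrm{gap}_{f'}(w)+\frac\tau4$. Taking $w'=w^\star(f')$ yields
$$\mathrm{gap}_{f'}(w)=\mathrm{gap}_\mu(w)-\mathrm{gap}_\mu(w')+e^\top(w-w')\le\tfrac98\mathrm{gap}_\mu(w)+\tfrac\tau4.\qquad\square$$

**Proof of Theorem 1.** At a layer $\ell$ reached in round $t$, write $f=\hat c^{\ell-1}$, $\tau=\tau_{\ell-1}$ and $z=\beta X_t(A^\ell)^{-1/2}g$. The tested loss is
$$\Phi(z)=\mathrm{gap}_{f-z}(w^\star(f))=\max_w\big[z^\top(w-w^\star(f))-\mathrm{gap}_f(w)\big]\ge0 .$$
Let $\alpha=\Pr_g(\Phi(z)>\tau)$. Call round $t$ *bad* if one of the following occurs.

1. $\|e_t^0\|_1>\tau_0$.
2. At a reached layer, the observed frequency differs from $\alpha$ by more than $\frac1{20}$.
3. At a reached layer, $\alpha\le\frac3{20}$ but $\|e^\ell_t\|_{f,\tau}>\frac1{16}$.

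*Bad rounds.* For large $C_0$, Markov's inequality bounds the probability of the first event by $e^{-20\Lambda}$. Hoeffding's inequality gives the same bound for the second event at each layer.

For the third event, note that $\|z\|_{f,\tau}\le1$ exactly when $\Phi(z)\le\tau$ and $\Phi(-z)\le\tau$. If $\alpha\le\frac3{20}$, this has probability at least $0.7$. Jensen's inequality gives, for $\|a\|\le1$,
$$\|X_t(A^\ell)^{-1/2}a\|_{f,\tau}\le\sqrt{\pi/2}\;\mathbb E\|z\|_{f,\tau}/\beta .$$
By Lemma 2 and (F1), the conditional $L^p$ norm of $\|e_t^\ell\|_{f,\tau}$ is therefore at most $C\sqrt{pL}/\beta$. Take $p=20\Lambda$. For large $C_1$, the third event has probability at most $e^{-20\Lambda}$ at each layer.

Every played action minimizes $\mu_t+e_t^\ell-z$ for some $\ell$, where $z$ is the fresh perturbation or zero. Its gap is at most $\sum_\ell\|e_t^\ell\|_1+\|z\|_1$, which has $L^2$ norm at most $CLnb\beta$. By Cauchy–Schwarz, all bad rounds together contribute at most $C$.

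*Other rounds.* In a round that is not bad, $\hat c^0$ is $\tau_0$-accurate. Each layer that passes has $\alpha\le\frac3{20}$, so Lemma 3 shows inductively that its prediction is $\tau_\ell$-accurate. If no layer stops, the regret is at most $\tau_L=1/T$.

Suppose that the round stops at layer $\ell$. Let $\mathbb E'$ average over the fresh completion only. Whether the round is bad is determined before this draw. Since $z$ is centered,
$$\mathbb E'[z^\top w_t]=\mathbb E'[\Phi(z)+\mathrm{gap}_f(w_t)]\ge\alpha\tau+\mathbb E'\mathrm{gap}_f(w_t)\ge0 .$$
If the round is not bad, then $\alpha\ge\frac1{20}$ and $f$ is $\tau$-accurate. Hence
$$\mathbb E'\mathrm{gap}_{\mu_t}(w_t)\le2\,\mathbb E'\mathrm{gap}_f(w_t)+\tau\le20\,\mathbb E'[z^\top w_t].$$

The rounds that stop at a fixed layer $\ell$ are the active rounds of an exploration process with matrices $A^\ell_t$. The expected sum of $z^\top w_t$ over these rounds is at most $\beta V$. Summing over layers gives $\mathbb E\mathcal R\le20\beta LV+C$. Each round makes $O(L^2)$ solver calls. □

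### B.3 Shadow prices for information

Sections B.3–B.5 prove the lower bound in Theorem 2.

**Reduction.** We may assume that some $w^\circ\in\mathcal W$ uses only arms whose features are zero in every round. If $0\in\mathcal W$, take $w^\circ=0$.

Otherwise the model has per-arm heads and two disjoint actions $w^1,w^2$. For a set $S$ of arms, let $X^S$ be obtained by setting the rows outside $S$ to zero. The value of a process is a sum over arms, so
$$V(\mathcal W,X)\le V(\mathcal W,X^S)+V(\mathcal W,X^{S^c}).$$
Thus $S=\mathrm{supp}(w^1)$ or its complement retains half the width, and one of the two actions avoids that set.

Moreover, $\mathcal R^*(\mathcal W,X)\ge\mathcal R^*(\mathcal W,X^S)$. Indeed, a learner for $X$ can be run on $X^S$ after replacing the pilot blocks outside $S$ by fresh standard Gaussians. It then faces an instance for $X$ with $\theta_i=0$ outside $S$.

From now on, $w^\circ$ exists, all rows have norm at most 1, and we may assume $V>2$. Put $\kappa=2\Lambda$.

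**Lemma 4 (Shadow prices).** *There are deterministic matrices $I=A_1\preceq\dots\preceq A_T$ and vectors $\rho_t\in\mathbb R^n_+$, with $\rho_t^\top w^\circ=0$, having the following property. For any $q_1,\dots,q_T\in[0,1]^n$, the matrices $B_t=A_t+\sum_{s<t}M_s(q_s)$ satisfy*
$$\sum_t\mathbb E\max_{w\in\mathcal W}\Big[w^\top X_tB_t^{-1/2}g-\frac{\rho_t^\top w}{2\kappa}\Big]\ \ge\ \frac{V-2}2-\sum_t\rho_t^\top q_t. \tag{1}$$

*Proof.* Take a process of value at least $V-1$, and let it play $w^\circ$ in inactive rounds. Put
$$p_t=\mathbb E[w_t\mid\mathcal F_{t-1}],\qquad H_t=\mathbb E\big[g_t(A_t^{-1/2}X_t^\top w_t)^\top\mid\mathcal F_{t-1}\big].$$
The value is $\mathbb E\sum_t\operatorname{tr}H_t$, and $|\operatorname{tr}H_t|\le n$.

*Fixing one trajectory.* Let $a=1-1/e$. For $0\preceq Y\preceq I$, we have $e^{-Y}\preceq I-aY$, and hence $\log\mathbb Ee^{-Y}\preceq-a\,\mathbb EY$. By (F2),
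$$\operatorname{tr}\exp\sum_{s\le t}\big(aM_s(p_s)-M_s(w_s)\big)$$
is a nonnegative supermartingale starting at $D$. By Ville's inequality, it stays below $nDT$ with probability at least $1-1/(nT)$. On that event,
$$\sum_{s<t}M_s(p_s)\preceq\kappa A_t\quad\text{for all }t. \tag{2}$$
Some outcome therefore satisfies both (2) and $\sum_t\operatorname{tr}H_t\ge V-2$.

Fix this outcome. It gives deterministic $A_t$, $p_t$ and $H_t$, and for each $t$ a joint law of $(g_t,w_t)$ in which $g_t$ is standard Gaussian. By the polar decomposition, we can rotate $g_t$ so that $H_t$ is symmetric and positive semidefinite. This does not decrease its trace. Write $v=\sum_t\operatorname{tr}H_t\ge V-2$.

*Defining the prices.* Put
$$P_t=A_t^{-1/2}H_tA_t^{-1/2},\qquad \rho_{s,i}=\sum_{t>s}x_{s,i}^\top P_tx_{s,i}.$$
For any vectors $a_1,\dots,a_T\in\mathbb R^n$,
$$\sum_s\rho_s^\top a_s=\sum_t\operatorname{tr}\Big(P_t\sum_{s<t}M_s(a_s)\Big). \tag{3}$$
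By (2) and (3), $\sum_s\rho_s^\top p_s\le\kappa v$.

*Changing the covariance.* The matrix $K=B_t^{-1/2}A_t^{1/2}$ is a contraction. With an independent standard Gaussian $g'$, the vector $g=Kg_t+(I-KK^\top)^{1/2}g'$ is standard Gaussian. Also,
$$K^\top K=A_t^{1/2}B_t^{-1}A_t^{1/2}\succeq I-A_t^{-1/2}(B_t-A_t)A_t^{-1/2}.$$
Since $H_t\succeq0$, it follows that
$$\mathbb E[w_t^\top X_tB_t^{-1/2}g]=\operatorname{tr}(K^\top KH_t)\ge\operatorname{tr}H_t-\operatorname{tr}\big(P_t(B_t-A_t)\big).$$
Use $w_t$ as a candidate in the maximum in (1), sum over $t$, and apply (3). The result is at least $v-\sum_t\rho_t^\top q_t-v/2$. □

### B.4 Independent copies defeat private concentration

Fix $\eta=1/32$. Let $\zeta\sim\mathcal N(0,I_D)$, and let $\mathcal H$ be a σ-field such that
$$\zeta\mid\mathcal H\sim\mathcal N(m,I-R),\qquad0\preceq R\preceq I,\qquad\mathbb ER\preceq\eta I. \tag{4}$$
The matrix $R$ describes what the learner knows privately. It is small on average, but it may be close to the identity on a random subspace.

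Let $y:\mathcal W\to\mathbb R^D$ and $r:\mathcal W\to\mathbb R_+$ both vanish at $w^\circ$, and suppose that $\mathbb E\max_w|g^\top y(w)|\le n$. Define
$$\psi(u)=\mathbb E\max_w\,[u\,g^\top y(w)-r(w)],\qquad u\ge0.$$

**Lemma 5 (One hard round).** *There are a number $0<s\le C/\Lambda$ and a law for a vector $\xi\in\mathbb R^D$, depending only on $y$, $r$ and the law of $(m,R)$, with the following property. Draw $\xi$ independently of $(\zeta,\mathcal H)$, and put*
$$F(w)=s(\xi+\zeta)^\top y(w)-r(w).$$
*For every action $w'$ determined by $\mathcal H$ and $\xi$, the regret $\Delta=\mathbb E[\max_wF(w)-F(w')]$ satisfies*
$$\psi(1)\le C\Lambda^2\Delta+\frac1T,\qquad\mathbb E\,r(w')\le C\Lambda^3\Delta+\frac{C\Lambda}T .$$

*Proof.* **Step 1: choose a scale.** The function $\psi$ is convex and nondecreasing, with $\psi(0)=0$ and $0\le\psi(u)\le un$. Put $\gamma=1/(8\Lambda)$. There is $u\in[1,e]$ such that
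$$\psi((1+\gamma)^2u)\le2\psi(u)+1/T. \tag{5}$$
Otherwise, iterating $\lceil3\Lambda\rceil$ times from $u=1$ would give $\psi(e)>(2^{3\Lambda}-1)/T>en$.

Choose $J=\lceil C_2\Lambda\rceil\ge4$, with $C_2$ large enough that $JnD\,2^{-J/4}\le\gamma/(8T)$. Put $s=u\sqrt{\gamma/J}\le1$. Define the convex function
$$h(x)=\mathbb E_g\max_w\,[(ug+sx)^\top y(w)-r(w)].$$
Let $(m_l,R_l)$ be independent copies of $(m,R)$, and let $g_l$ be independent standard Gaussians, for $l\le J$. Set
$$a_j=\mathbb E\,h(m_1+\dots+m_j+g_{j+1}+\dots+g_J)\ge0 .$$
Then $a_0=\psi(u\sqrt{1+\gamma})$.

**Step 2: the sum of private means has little variance.** Computing $\mathbb Ee^{x^\top\zeta}$ by conditioning on $\mathcal H$ gives
$$\mathbb E\exp\big(x^\top m-\tfrac12x^\top Rx\big)=1\quad\text{for every }x\in\mathbb R^D. \tag{6}$$
Let $\nu$ be the first $l$ with $\lambda_{\max}(R_1+\dots+R_l)>J/4$, or $J$ if there is none. By (F3),
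$$\Pr(\nu<J)\le D(4e\eta)^{J/4}\le D\,2^{-J/4}.$$
Put $Z=\sum_{l\le\nu}m_l$ and $Q=\sum_{l\le\nu}R_l$. Then $Q\preceq(J/4+1)I\preceq\frac J2I$.

By (6) and optional stopping, $\mathbb E\exp(x^\top Z-\frac12x^\top Qx)=1$. For an independent standard Gaussian $g'$, the vector
$$Z+\big(\tfrac J2I-Q\big)^{1/2}g'$$
therefore has the moment generating function of $\mathcal N(0,\frac J2I)$. Jensen's inequality over $g'$ gives $\mathbb Eh(Z)\le\psi(u\sqrt{1+\gamma/2})$.

The event $\{\nu<l\}$ is independent of $m_l$. Since $m=\mathbb E[\zeta\mid\mathcal H]\le_{\rm cx}g$, we have $\mathbb E\max_w|m_l^\top y(w)|\le n$. Restoring the terms after $\nu$ thus changes the expectation of $h$ by at most $Jn\Pr(\nu<J)$. Hence
$$a_J\le\psi\big(u\sqrt{1+\gamma/2}\big)+\gamma/(8T).$$

Convexity and $\psi(0)=0$ imply $\psi(\lambda x)\ge\lambda\psi(x)$ for $\lambda\ge1$. Since $\sqrt{(1+\gamma)/(1+\gamma/2)}\ge1+\gamma/8$, we obtain
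$$a_0-a_J\ge\tfrac\gamma8\big(\psi(u)-1/T\big).$$

**Step 3: one replacement is costly.** Choose $j$ with $a_{j-1}-a_j\ge(a_0-a_J)/J$, and let
$$\xi=\frac us\,g+m_1+\dots+m_{j-1}+g_{j+1}+\dots+g_J .$$
Since $\zeta$ is standard Gaussian, $\mathbb E\max_wF(w)=a_{j-1}$. Since $w'$ is determined by $(\mathcal H,\xi)$,
$$\mathbb EF(w')=\mathbb E\big[s(\xi+m)^\top y(w')-r(w')\big]\le a_j .$$
Thus $\Delta\ge a_{j-1}-a_j$, which gives the first claim:
$$\psi(1)\le\psi(u)\le8J\Delta/\gamma+1/T. \tag{7}$$

**Step 4: information is paid for in regret.** Because $m_l\le_{\rm cx}g_l$, we have $s(\xi+\zeta)\le_{\rm cx}u\sqrt{1+\gamma}\,g$. By (5),
$$\mathbb E\big[(1+\gamma)s(\xi+\zeta)^\top y(w')-r(w')\big]\le\psi((1+\gamma)^2u)\le2\psi(u)+1/T .$$
The left side equals $(1+\gamma)(a_{j-1}-\Delta)+\gamma\,\mathbb Er(w')$, which is at least $\gamma\,\mathbb Er(w')-2\Delta$. Combining this with (7) gives
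$$\mathbb Er(w')\le\frac{18J}{\gamma^2}\,\Delta+\frac3{\gamma T}.\qquad\square$$

### B.5 The oblivious hard instance

**Proof of Theorem 2.** The upper bound is Theorem 1. For the lower bound, fix a learner and take $A_t$ and $\rho_t$ from Lemma 4. Draw $\theta\sim\mathcal N(0,\eta I)$, and use standard Gaussian noise. We define the law of the posted costs by induction on $t$.

*Public signals.* Suppose that the rounds before $t$ have been defined. The learner's mean actions $q_l=\mathbb Ew_l$, for $l<t$, are then deterministic, and so is
$$B_t=A_t+\sum_{l<t}M_l(q_l).$$
These matrices increase from $B_1=I$. For $t\ge2$, introduce the signal
$$Y_t=\big((B_t-B_{t-1})/\eta\big)^{1/2}\theta+\mathcal N(0,I),$$
with fresh noise. Given the signals up to $t$, the law of $\theta$ is $\mathcal N(\bar\theta_t,\eta B_t^{-1})$, where $\bar\theta_t$ is a function of those signals. Hence
$$\zeta=(B_t/\eta)^{1/2}(\bar\theta_t-\theta)\sim\mathcal N(0,I).$$

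*Private knowledge.* Let $\mathcal H_t$ contain these signals, the pilot, the learner's random seed, the vectors $\xi_l$ for $l<t$ defined below, and all feedback before round $t$. Earlier posted costs and actions are functions of information available at their time. So $\theta$ is Gaussian given $\mathcal H_t$, with precision
$$B_t/\eta+U_t,\qquad U_t=I+\sum_{l<t}M_l(w_l).$$
It follows that $\zeta\mid\mathcal H_t\sim\mathcal N(m,I-R)$, where
$$R=I-\big(I+\eta B_t^{-1/2}U_tB_t^{-1/2}\big)^{-1}\preceq\eta B_t^{-1/2}U_tB_t^{-1/2}.$$
Since $\mathbb EU_t\preceq B_t$, condition (4) holds.

*Posted costs.* Apply Lemma 5 with
$$y(w)=B_t^{-1/2}X_t^\top w,\qquad r(w)=\frac{\rho_t^\top w}{2\kappa}.$$
Both vanish at $w^\circ$. The bound on $\mathbb E\max_w|g^\top y(w)|$ holds because the rows have norm at most 1 and $B_t\succeq I$. Denote the resulting objects by $s_t$, $\xi_t$, $F_t$, $\psi_t$ and $\Delta_t$. Draw $\xi_t$ with fresh randomness, and post
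$$o_t=-X_t\bar\theta_t-\sqrt\eta\,X_tB_t^{-1/2}\xi_t+\frac{\sqrt\eta}{2\kappa s_t}\,\rho_t .$$
Then $\mu_t^\top w=-(\sqrt\eta/s_t)F_t(w)$, and the learner's action is determined by $(\mathcal H_t,\xi_t)$. Its expected regret in round $t$ is
$$(\sqrt\eta/s_t)\,\Delta_t\ge c\Lambda\Delta_t .$$
This completes the induction.

*Summing over rounds.* The left side of (1) is $\sum_t\psi_t(1)$, and $\rho_t^\top q_t=2\kappa\,\mathbb Er(w_t)$. Lemmas 4 and 5 give
$$\frac{V-2}2\le\sum_t\psi_t(1)+\sum_t\rho_t^\top q_t\le C\Lambda^4\sum_t\Delta_t+C\Lambda^2\le C\Lambda^3\,\mathbb E\mathcal R+C\Lambda^2 .$$

*Obliviousness.* The matrices $B_t$, the numbers $s_t$ and the laws of the $\xi_t$ depend on the learner's algorithm, but not on its realized run. So $(\theta,o_1,\dots,o_T)$ can be drawn before play, independently of the pilot noise, the observation noise and the learner's seed. Some fixed realization has expected regret at least the average, which is at least $cV/\Lambda^3-C$. □

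### B.6 Shattered sets and per-arm heads

With per-arm heads, $A_t$ is block diagonal, and we identify $x_{t,i}$ with its nonzero block. Then
$$w_t^\top X_tA_t^{-1/2}g_t=\sum_i\sigma_{t,i}\,g'_{t,i}\,w_{t,i},\qquad\sigma_{t,i}^2=x_{t,i}^\top A_{t,i}^{-1}x_{t,i},$$
where the $g'_{t,i}$ are independent standard Gaussians given $\mathcal F_{t-1}$.

**Lemma 6 (Width of per-arm heads).** *We have $V(\mathcal W,X)\le C\Lambda^{3/2}\big(\sqrt{dT\Gamma}+ndb\big)$. The second term can be omitted when $b=1$.*

*Proof.* Arms that belong to every action contribute zero in expectation, so we discard them. Partition the other arms by repeatedly removing a largest shattered set. Let $k_i$ be the size of the part containing arm $i$. Then $\sum_ik_i\le\Gamma$.

For $r=1,2,4,\dots$, put $E_r=\{i:r/2<k_i\le r\}$. By the greedy choice, $E_r$ contains no shattered set larger than $r$. By (F4), the actions have at most $(n+1)^r$ restrictions to $E_r$.

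Let $\tilde\sigma_{t,i}=\sigma_{t,i}\mathbf 1\{\sigma_{t,i}\le1\}$. For each fixed restriction $w$, the sum $\sum_{i\in E_r}\tilde\sigma_{t,i}g'_{t,i}w_i$ is conditionally a standard Gaussian times $(\sum_{i\in E_r}\tilde\sigma_{t,i}^2w_i)^{1/2}$. The largest square among these Gaussians has expectation at most $Cr\Lambda$. Cauchy–Schwarz gives
$$\mathbb E\sum_{i\in E_r}\tilde\sigma_{t,i}g'_{t,i}w_{t,i}\le\Big(C\Lambda\,\mathbb E\sum_{i\in E_r}k_i\tilde\sigma_{t,i}^2w_{t,i}\Big)^{1/2}.$$
There are at most $C\Lambda T$ pairs $(r,t)$. By (F5), $\sum_t\tilde\sigma_{t,i}^2w_{t,i}\le Cd\Lambda$ for every arm. A second use of Cauchy–Schwarz bounds the total by $C\Lambda^{3/2}\sqrt{dT\Gamma}$.

By (F5) again, at most $Cnd\Lambda$ selected pairs $(t,i)$ have $\sigma_{t,i}>1$, and there are none if $b=1$. Each contributes at most $b\max_{t,i}|g'_{t,i}|$. This maximum has expectation at most $C\sqrt\Lambda$. □

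**Proof of Theorem 3.** (a) Multiply the features by $\sqrt n$ and divide $\theta$ by $\sqrt n$. Then $\|\theta\|\le1$ and $b=\sqrt n$. Apply Theorem 1 and Lemma 6.

(b) Let $S_1,S_2,\dots$ be nonempty sets attaining $\Gamma$. Put
$$T_j=\Big\lfloor\frac{T|S_j|^2}{d\Gamma}\Big\rfloor\ge d,\qquad\delta_j=\frac1{2\sqrt{T_j}} .$$
For $i\in S_j$, give $\theta_i$ independent uniform entries $\pm\delta_j$, so that $\|\theta_i\|\le1$. Set all other heads to zero, and use standard Gaussian noise.

For each $j$ and each $l\le d$, reserve $T_j$ rounds. In these rounds, the arms of $S_j$ have the $l$th unit vector as their feature, and all other arms have feature zero. In any remaining rounds, all features are zero.

Because $S_j$ is shattered, the regret of a reserved round is $\delta_j$ times the number of $i\in S_j$ with $w_{t,i}\ne\mathbf 1\{\theta_{i,l}<0\}$. Even under full feedback, flipping one sign changes the law of the observations by at most $2T_j\delta_j^2=\frac12$ in KL divergence. By Pinsker's inequality, each such mistake has probability at least $\frac14$. The average regret is therefore at least
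$$\frac d4\sum_jT_j|S_j|\delta_j=\frac d8\sum_j|S_j|\sqrt{T_j}\ge\frac{\sqrt{dT\Gamma}}{8\sqrt2}.$$

Finally, $1\le\Gamma\le n^2$. So $T\ge n^3d^2$ implies both $T\ge d^2\Gamma$ and $n^{3/2}d\le\sqrt{dT\Gamma}$. □

### B.7 Exact cardinality and shortest path

**Proof of Corollary 1 and Table 2.** In each of the two families, we find $J$ disjoint sets of size $r$ with $Jr^2\ge ckn$. Each set will be shattered by actions that avoid all the other sets.

*Exact cardinality.* Form $J=\lfloor n/(2k)\rfloor$ disjoint groups of $2k$ arms, and let $S_j$ consist of $r=k$ arms of group $j$. Every subset of $S_j$ extends to an action using the rest of that group.

*Grid.* Use the vertices $\{0,\dots,N\}^2$, so that $k=2N$ and $n=2N(N+1)$. Put $J=r=\lfloor N/3\rfloor$. For $0\le j<J$, let $S_j$ consist of the bottom edges of the unit cells with lower-left corners $(2j+a,a)$, for $1\le a\le r$.

A path can follow the bottom boundary, move up to the first of these cells, cross each cell either way, move up to the top boundary, and finish along it. These paths shatter $S_j$. Their interior horizontal edges start at points whose coordinates differ by $2j$ or $2j-1$. They therefore avoid every other $S_{j'}$.

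In both families, it follows that $\Gamma=\Theta(kn)$. For disjoint routes, every single arm is shattered and no pair is, so $\Gamma=n$.

The upper bound in the corollary follows from Theorem 1 and Lemma 6. For the lower bound, consider the process that picks $j$ uniformly in each round and includes $i\in S_j$ exactly when $g'_{t,i}>0$. It completes this choice to one of the actions above. Arms outside $S_j$ contribute zero in expectation, and each $i\in S_j$ contributes $\sigma_{t,i}/\sqrt{2\pi}$.

Each arm of these sets is selected with probability $1/(2J)$ per round, independently of the contexts. Hence
$$\mathbb EA_{t,i}\preceq\Big(1+\frac T{2Jd}\Big)I .$$
The current context $x_t$ is a unit vector independent of $A_{t,i}$, and $\sigma_{t,i}\ge(x_t^\top A_{t,i}x_t)^{-1/2}$. Jensen's inequality and $T\ge nd\ge Jd$ give $\mathbb E\sigma_{t,i}\ge c\sqrt{Jd/T}$. Therefore
$$\mathbb E_XV(\mathcal W,X)\ge c\,r\sqrt{JdT}\ge c\sqrt{dknT}.$$
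Both families contain two disjoint actions, so Theorem 2 applies to every realization of $X$. □
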